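# Learning to Rank: A Short Proof of the Regret Bound for Parsimonious Exploration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ranking system that learns from clicks only receives information on the items its users actually read. For this problem, Combes, Magureanu, Proutière and Laroche introduced the algorithm PIE and proved a finite-time regret bound, which is asymptotically optimal for two families of reward functions. Their proof and its later adaptations rely on concentration inequalities at stopping times and on a self-normalized deviation inequality. We give a proof that needs neither. We assign a price to each observation, and check in three cases that the price collected in a round covers the regret of that round, unless the index of an optimal item is too low. Adding up the prices only requires the Chernoff–Hoeffding bound at fixed sample sizes. For the same algorithm, we obtain the same leading term and a smaller additive constant. The argument also applies to PIE-C, the version of the algorithm for clustered users.

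**Keywords:** learning to rank; cascade feedback; multi-armed bandits; regret analysis

## 1. INTRODUCTION

We consider a service that answers each query with an ordered list of $L$ items out of $N$. The user reads from the top and stops at the first relevant item. The service earns a reward that depends on the position of this item, and has to learn the relevance probabilities from the clicks. The algorithm PIE($l$) (Parsimonious Item Exploration) of Combes et al. [1] displays the $L$ empirically best items, and occasionally inserts another item in position $l$ to test it. The main theorem of [1], its Theorem 2, bounds the regret of PIE($l$) over any horizon.

The difficulty in the analysis is that a displayed item may go unread. In [1], this is handled by showing that the number of observations of an item concentrates, along various random sets of rounds, at a rate set by the number of opportunities to observe it. But regret is an expectation, so this concentration is more than we need. We charge the regret directly to the observations. Our contributions are the following.

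(i) We prove the regret bound of PIE($l$) from a single inequality, (8) below, which concerns one round. The proof is entirely contained in Section 4.4, and its only external input is the Chernoff–Hoeffding bound. It involves no stopping time, supermartingale or peeling argument.

(ii) The resulting bound is stronger than that of [1]. The auxiliary parameter $\epsilon$ disappears, and so do the additive terms that are quadratic in the inverse probability of reading the last slot.

(iii) We show that raising some of the prices yields the guarantee for PIE-C. To make the optimality statement self-contained, we also derive the lower bound of [1] by standard arguments.

## 2. RELATED WORK

The proof in [1] first bounds the number of rounds with wrong or poorly estimated leaders, and then counts the exploration rounds. These steps rest on a chain of results about randomly stopped sums (Lemmas 3–5 and Corollary 1 there) and on the deviation inequality of Garivier and Cappé [2, Theorem 10]. Lagrée et al. [3] carry the same decomposition over to the position-based model. The most streamlined version we know of is due to Proutiere and Wang [4], who study multiplayer bandits. It still uses two concentration lemmas at stopping times, a counting lemma derived from them, and [2, Theorem 10]. Our case distinction descends from Lemma 1 of [1], but we use none of these results. Other asymptotically optimal or nearly optimal algorithms for related feedback models are analysed in [5, 6]. The threshold $\theta_L-\delta$ used below appears in both [1] and [5].

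Our two preliminary lemmas are known techniques, and we prove them in full. Kveton et al. [7] express the regret of cascading bandits through observed items. Wang and Chen [8] distribute regret among arms according to counters. Liu et al. [9] call the exchange of an observation probability with the corresponding indicator *triggering probability equivalence*. Lemma 1 combines this exchange with the usual remark that each sample size is used once. Paying for a round with the inverse of a sampling probability is also familiar from the analysis of Thompson sampling [10]. Lemma 2 compares an index with a level strictly below the mean, as in [11], and its proof follows [12, Chapter 10]. Our contribution is the choice of prices that reduces the whole analysis of PIE to these two lemmas.

The lower bound is deduced in [1] from the theory of Graves and Lai [13]. Direct arguments in the tradition of Lai and Robbins [14] are now standard, see [3, 6, 15] and [12, Chapter 16]. We claim no novelty for Section 4.3.

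## 3. SYSTEM MODEL

### 3.1 Items and Feedback

There are $N>L$ items, and $\mathcal U$ is the set of ordered lists of $L$ distinct items. In each round, item $i$ is relevant with probability $\theta_i$, independently across items and rounds. We label the items so that
$$\theta_1>\dots>\theta_L>\theta_{L+1}\ge\dots\ge\theta_N,\qquad \eta:=\prod_{j<L}(1-\theta_j)^{-1}<\infty. \tag{1}$$
These conditions hold whenever the finite-time bound of [1] is not vacuous.

For $u\in\mathcal U$ and $1\le m\le L+1$, let $p_m(u)=\prod_{j<m}(1-\theta_{u_j})$ be the probability that the first $m-1$ items are irrelevant. Write $u^\star=(1,\dots,L)$ and $p_m=p_m(u^\star)$, so that $p_m(u)\ge p_m$. A displayed item is *observed* if no item above it is relevant, and the decision maker then learns whether it is relevant. Under $u$, item $i$ is observed with probability $a_i(u)$, equal to $p_m(u)$ if $u_m=i$ and to $0$ if $i\notin u$. In particular,
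$$a_i(u)\ge 1/\eta\quad\text{for all } i\in u. \tag{2}$$

Whether an item is observed does not depend on its own relevance in that round. We may therefore draw in advance an i.i.d. Bernoulli($\theta_i$) sequence for each item $i$, and reveal its next term whenever $i$ is observed. This leaves the law of the lists and of the feedback unchanged. Let $\hat\theta_{i,s}$ be the average of the first $s$ terms, with $\hat\theta_{i,0}=0$.

We denote by $u(n)$ the list displayed in round $n$, and by $o_i(n)$ the indicator that $i$ is observed in that round. The statistics available at the start of round $n$ are $t_i(n)=\sum_{n'<n}o_i(n')$ and $\hat\theta_i(n)=\hat\theta_{i,t_i(n)}$.

### 3.2 Rewards and Regret

A click in position $m$ earns $r(m)$, where $1\ge r(1)\ge\dots\ge r(L)\ge r(L+1):=0$. The mean reward of $u$ is $\mu(u)=\sum_{m\le L}r(m)(p_m(u)-p_{m+1}(u))$. With $\Delta_m=r(m)-r(m+1)$, summation by parts gives the gap of $u$:
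$$g(u):=\mu(u^\star)-\mu(u)=\sum_{m=1}^L\Delta_m\big(p_{m+1}(u)-p_{m+1}\big)\in[0,1]. \tag{3}$$
The regret is $R(T)=\mathbb E\sum_{n\le T}g(u(n))$. For $i>L$ and $1\le l\le L$, define
$$u^{i,l}=(1,\dots,l-1,i,l,\dots,L-1),\qquad \gamma_{i,l}=g(u^{i,l})/p_l\le\eta .$$
Since $a_i(u^{i,l})=p_l$, the number $\gamma_{i,l}$ is the regret per observation of $i$ when $i$ is tested in position $l$. Finally, $I(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$ is the Bernoulli Kullback–Leibler divergence.

## 4. A SINGLE GROUP OF ITEMS AND USERS

We first state the lower bound and the main theorem, numbered as in [1]. Their proofs are independent of each other.

### 4.1 Regret Lower Bound

An algorithm is *uniformly good* if $R(T)=o(T^a)$ for every $a>0$ and every parameter that satisfies (1) after relabelling.

**THEOREM 1.** *Every uniformly good algorithm satisfies $\liminf_{T\to\infty}R(T)/\log T\ge c(\theta)$, where*
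$$c(\theta)=\inf\Big\{\sum_{u\in\mathcal U}c_u\,g(u)\ :\ c_u\ge0,\ \ I(\theta_i,\theta_L)\sum_{u\in\mathcal U}c_u\,a_i(u)\ge1\ \ \forall i>L\Big\}.$$

This program is solved in [1] for two families of rewards, each with its own exploration position.

*Case 1:* $\Delta_m\ge\Delta_L>0$ for all $m<L$, and $l=L$.

*Case 2:* $\Delta_m=0$ for all $m<L$, $\Delta_L>0$, and $l=1$.

**PROPOSITION 1.** *In both cases, $c(\theta)=\sum_{i>L}\gamma_{i,l}/I(\theta_i,\theta_L)$. Here $\gamma_{i,l}=\Delta_L(\theta_L-\theta_i)$ in Case 1, and $\gamma_{i,l}=\Delta_Lp_L(\theta_L-\theta_i)$ in Case 2.*

### 4.2 Optimal Algorithms

Let $f(n)=\log n+4\log\log n$ for $n\ge3$, and $f(1)=f(2)=0$. The KL-UCB index of item $i$ is
$$b_i(n)=\max\{x\in[0,1]:t_i(n)I(\hat\theta_i(n),x)\le f(n)\},$$
with $b_i(n)=1$ if $t_i(n)=0$. Note that $b_i(n)\ge\hat\theta_i(n)$.

**Algorithm PIE($l$)** [1]. In round $n$:

1. Form the list of *leaders* $\mathcal L(n)=(v_1,\dots,v_L)$, consisting of the $L$ items with the largest empirical means in decreasing order. Ties are broken arbitrarily.
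2. Form the set $\mathcal B(n)=\{i\notin\mathcal L(n):b_i(n)\ge\hat\theta_{v_L}(n)\}$.
3. If $\mathcal B(n)=\emptyset$, display $\mathcal L(n)$. Otherwise toss a fair coin. On heads, display $\mathcal L(n)$. On tails, draw $i$ uniformly from $\mathcal B(n)$ and display $(v_1,\dots,v_{l-1},i,v_l,\dots,v_{L-1})$.

Our analysis allows arbitrary lists in the first two rounds, so the initialization plays no role.

**THEOREM 2.** *Let $1\le l\le L$ and $0<\delta<\min_{j\le L}(\theta_j-\theta_{j+1})/2$. For every $T\ge1$, the regret of PIE($l$) satisfies*
$$R(T)\le f(T)\sum_{i>L}\frac{\gamma_{i,l}}{I(\theta_i+\delta,\theta_L-\delta)}+2N(L+1)\eta\,(1+\delta^{-2}). \tag{4}$$
*Consequently,*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{i>L}\frac{\gamma_{i,l}}{I(\theta_i,\theta_L)}.$$

Together with Theorem 1 and Proposition 1, this shows that PIE($L$) is asymptotically optimal in Case 1, and PIE(1) in Case 2.

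Theorem 2 implies [1, Theorem 2]. The leading terms are identical, and our range of $\delta$ contains the range allowed there. The additive constant of [1] is
$$2N\eta\big[(5+8NL)\eta+(3+2L)\delta^{-2}\big]+15L+(N-L)p_l^{-1}\big[\epsilon^{-2}p_l^{-1}+\delta^{-2}(1-\epsilon)^{-1}\big],$$
and its first summand alone is at least twice our constant.

In this comparison we read the statement of [1] as an inequality, with $\epsilon\in(0,1)$ and with $u^{i,l}$ the list that PIE($l$) actually displays. We also set $f$ to zero in the two rounds where its formula is undefined or negative. The argument in [1] produces an extra factor $(1-\epsilon)^{-1}$ in front of $f(T)$, see equation (5) there. The proof below gives the coefficient as stated.

### 4.3 Proofs: Lower Bounds

#### 4.3.1 Proof of Theorem 1

If $r(L)=0$, the lists $u^{i,L}$ have zero gap. If $\theta_L=1$, the divergences are infinite. In both situations $c(\theta)=0$, so we assume $r(L)>0$ and $\theta_L<1$.

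Fix $i>L$ and $x\in(\theta_L,\theta_{L-1})$, where $\theta_0=1$. Let $\lambda$ be the parameter obtained from $\theta$ by replacing $\theta_i$ with $x$. By (3), there is $\kappa>0$ such that lists containing $i$ have gap at least $\kappa$ under $\theta$, and lists omitting $i$ have gap at least $\kappa$ under $\lambda$.

Let $n_u$ be the expected number of displays of $u$ in $T$ rounds under $\theta$. Only the observations of $i$ contribute to the log-likelihood ratio of these rounds, each with conditional mean $I(\theta_i,x)$. The divergence between the two laws is thus $D=I(\theta_i,x)\sum_un_ua_i(u)$.

The Bretagnolle–Huber inequality [12, Theorem 14.2] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for any probability measures $P,Q$ and any event $E$. Taking for $E$ the event that $i$ is displayed at least $T/2$ times, we get
$$R_\theta(T)+R_\lambda(T)\ge\frac{\kappa T}{2}\big(\mathbb P_\theta[E]+\mathbb P_\lambda[E^c]\big)\ge\frac{\kappa T}{4}e^{-D}.$$
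The left side is $o(T^a)$ for all $a>0$, so $\liminf D/\log T\ge1$. Now let $x\downarrow\theta_L$. For every $\beta>1$, the weights $c_u=\beta n_u/\log T$ then satisfy all $N-L$ constraints once $T$ is large. Their cost is $\beta R_\theta(T)/\log T$, and letting $\beta\downarrow1$ proves the theorem. □

#### 4.3.2 Proof of Proposition 1

The values of $\gamma_{i,l}$ follow from (3). We may assume $\theta_L<1$, since otherwise both sides vanish. Giving weight $1/(p_lI(\theta_i,\theta_L))$ to each $u^{i,l}$, and zero to all other lists, is feasible and has the announced cost. For the converse, it suffices to show that every list satisfies
$$g(u)\ge\sum_{i>L}\gamma_{i,l}\,a_i(u), \tag{5}$$
and then to sum (5) against any feasible weights.

In Case 1, if $u_m=i>L$, then $p_{m+1}\le p_m(u)(1-\theta_L)$. The $m$-th term of (3) is therefore at least $\Delta_Lp_m(u)(\theta_L-\theta_i)=\gamma_{i,L}a_i(u)$. The other terms are nonnegative.

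In Case 2, each item $i>L$ of $u$ takes the place of a different item of $u^\star$. Hence
$$\frac{p_{L+1}(u)}{p_{L+1}}\ge\prod_{i\in u,\,i>L}\frac{1-\theta_i}{1-\theta_L}\ge1+\sum_{i\in u,\,i>L}\frac{\theta_L-\theta_i}{1-\theta_L}.$$
Since $p_{L+1}=p_L(1-\theta_L)$, this gives $g(u)\ge\sum_{i\in u,\,i>L}\gamma_{i,1}$, which implies (5). □

### 4.4 Proof: Regret Upper Bound for PIE($l$)

#### 4.4.1 Preliminaries

We use the Chernoff–Hoeffding bound [16, Theorem 1]. For a fixed $s\ge1$,
$$\mathbb P[\hat\theta_{i,s}\le x]\le e^{-sI(x,\theta_i)}\ \text{ if }0\le x\le\theta_i,\qquad \mathbb P[\hat\theta_{i,s}\ge x]\le e^{-sI(x,\theta_i)}\ \text{ if }\theta_i\le x\le 1, \tag{6}$$
and $I(x,y)\ge2(x-y)^2$. We also note that $\sum_{s\ge1}e^{-2s\delta^2}\le1/(2\delta^2)$.

Set $q=\theta_L-\delta$. This level separates the optimal items from the others:
$$\theta_i+\delta<q\le\theta_j-\delta\qquad\text{for } j\le L<i. \tag{7}$$
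Let $\mathbb E_n$ and $\mathbb P_n$ denote conditioning on everything known in round $n$ after ties are broken and before the list is drawn. Let $\alpha_i(n)=\mathbb E_n[o_i(n)]$ be the probability of observing $i$ in that round.

**LEMMA 1.** *For each $s\ge0$, let $w(s)\ge0$ be a function of $\hat\theta_{i,s}$. Then*
$$\mathbb E\sum_{n\ge1}\alpha_i(n)\,w(t_i(n))\le\sum_{s\ge0}\mathbb E[w(s)].$$

**Proof.** The value $w(t_i(n))$ is known at the start of round $n$, so the left side equals $\mathbb E\sum_no_i(n)w(t_i(n))$. Each observation increases $t_i$, so each $w(s)$ is counted at most once in this sum. □

**LEMMA 2.** *For $j\le L$, we have $\sum_{n\ge3}\mathbb P[b_j(n)<q]\le\delta^{-2}$.*

**Proof.** If $\theta_j=1$, then $b_j(n)=1$ in every round. Otherwise, for $x\le q$,
$$I(x,\theta_j)-I(x,q)=I(q,\theta_j)+(q-x)\log\frac{\theta_j(1-q)}{q(1-\theta_j)}\ge2\delta^2.$$
Fix $n\ge3$. If $b_j(n)<q$, then for some $s\ge1$, namely $s=t_j(n)$, the mean $\hat\theta_{j,s}$ belongs to
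$$A_s=\{x\in\{0,\tfrac1s,\dots,1\}:x<q,\ sI(x,q)>f(n)\}.$$
When $A_s$ is nonempty, applying (6) at its largest element gives $\mathbb P[\hat\theta_{j,s}\in A_s]\le e^{-f(n)-2s\delta^2}$. We conclude by summing over $s$ and $n$, since
$$\sum_{n\ge3}e^{-f(n)}\le\int_2^\infty\frac{dx}{x(\log x)^4}=\frac1{3(\log2)^3}<2.\qquad\square$$

#### 4.4.2 Proof of Theorem 2

**Prices.** Call the pair $(i,s)$ *bad* if $s=0$ or $|\hat\theta_{i,s}-\theta_i|\ge\delta$, and *good* otherwise. In round $n$, item $i$ is called bad or good according to the pair $(i,t_i(n))$. For $i>L$, let $s_i=f(T)/I(\theta_i+\delta,q)$. The price of observing item $i$ after $s$ earlier observations is
$$w_i(s)=\begin{cases}2N\eta&\text{if } i\le L\text{ and }(i,s)\text{ is bad},\\ 2\eta&\text{if } i>L\text{ and }(i,s)\text{ is bad},\\ \gamma_{i,l}&\text{if } i>L,\ (i,s)\text{ is good and }s\le s_i,\\ 0&\text{otherwise.}\end{cases}$$

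**One round.** We claim that for $3\le n\le T$,
$$\mathbb E_n[g(u(n))]\le\sum_{i=1}^N\alpha_i(n)\,w_i(t_i(n))+\sum_{j\le L}\mathbf 1\{b_j(n)<q\}. \tag{8}$$
The left side is at most 1. By (2) and the definition of the algorithm, $\alpha_i(n)\ge1/(2\eta)$ for every leader, and $\alpha_i(n)\ge1/(2N\eta)$ for every $i\in\mathcal B(n)$. There are three cases.

(a) *Some leader is bad.* Its price is at least $2\eta$, so the right side of (8) is at least 1.

(b) *All leaders are good, and some $i>L$ is a leader.* Then some $j\le L$ is not a leader, and by (7),
$$\hat\theta_j(n)\le\hat\theta_{v_L}(n)\le\hat\theta_i(n)<q .$$
Thus $j$ is bad and has price $2N\eta$. Moreover, either $b_j(n)<q$ or $j\in\mathcal B(n)$. Either way, the right side of (8) is at least 1.

(c) *All leaders are good, and they are the items $1,\dots,L$.* Their true means are more than $2\delta$ apart, so $\mathcal L(n)=u^\star$. The displayed list is then $u^\star$, or $u^{i,l}$ for some $i\in\mathcal B(n)$. For such $i$ we have $\alpha_i(n)=p_l\,\mathbb P_n[u(n)=u^{i,l}]$, and hence
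$$\mathbb E_n[g(u(n))]=\sum_{i\in\mathcal B(n)}\alpha_i(n)\,\gamma_{i,l}.$$
It remains to check that each $i\in\mathcal B(n)$ has price at least $\gamma_{i,l}$. If $i$ is bad, this holds because $\gamma_{i,l}\le\eta$. If $i$ is good, then $\hat\theta_i(n)<\theta_i+\delta<q<\hat\theta_L(n)\le b_i(n)$. As $I$ increases when its arguments move apart,
$$t_i(n)\,I(\theta_i+\delta,q)\le t_i(n)\,I(\hat\theta_i(n),b_i(n))\le f(n)\le f(T).$$
So $t_i(n)\le s_i$, and the price is $\gamma_{i,l}$. This proves (8).

**Summation.** By (6), the expected number of bad pairs of a given item is at most $1+2\sum_{s\ge1}e^{-2s\delta^2}\le1+\delta^{-2}$. An item $i>L$ has at most $s_i$ good pairs with $s\le s_i$. We sum (8) over $n$, apply Lemmas 1 and 2, and add 2 for the first two rounds:
$$R(T)\le\sum_{i>L}\gamma_{i,l}\,s_i+2\eta\,(NL+N-L)(1+\delta^{-2})+L\delta^{-2}+2 .$$
Since $L\delta^{-2}+2\le2\eta L(1+\delta^{-2})$, this is at most the right side of (4). Dividing by $\log T$, and letting $T\to\infty$ and then $\delta\to0$, gives the second statement. □

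The degenerate situation $N=L$ is covered as well, with the minimum that constrains $\delta$ taken over $j<L$. Case (b) cannot occur and $\mathcal B(n)$ is empty, so (8) holds without its last sum.

## 5. SEVERAL GROUPS OF ITEMS AND USERS

We now turn to the clustered model of [1]. The items are partitioned into groups $\mathcal N_1,\dots,\mathcal N_K$, each with at least $L$ items. In each round, the class $k\in\{1,\dots,K\}$ of the user is drawn independently from a fixed distribution and revealed. Item $i$ is relevant to class $k$ with probability $\theta_{ki}$. Each class $k$ has a topic $h(k)$, and a known number $d$ satisfies
$$\max_{i\notin\mathcal N_{h(k)}}\theta_{ki}<d<\max_{i\in\mathcal N_{h(k)}}\theta_{ki}\qquad\text{for all }k. \tag{9}$$
In a round of class $k$, regret is measured against the best list from $\mathcal N_{h(k)}$. We assume that each vector $(\theta_{ki})_{i\in\mathcal N_{h(k)}}$ satisfies (1) after relabelling, and write $c^{(k)}(\theta)$ for its constant in Theorem 1.

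### 5.1 Optimal Algorithms

If $h$ is known, one runs a copy of PIE($l$) for each class. Conditionally on the sequence of classes, Theorem 2 applies to each copy, and this gives [1, Theorem 4].

If $h$ is unknown, the algorithm PIE-C($l,d$), as specified by the pseudocode in [1], keeps separate statistics for each class. For a user of class $k$, it calls a group *admissible* if one of its items has a class-$k$ empirical mean of at least $d$. It draws an admissible group uniformly and performs one step of PIE($l$) on it. If no group is admissible, it displays a uniformly random list. The next result is [1, Theorem 5].

**THEOREM 3.** *In Cases 1 and 2, with the corresponding value of $l$, PIE-C($l,d$) satisfies*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{k=1}^Kc^{(k)}(\theta).$$

### 5.2 Proof: Regret Upper Bound for PIE-C($l,d$)

We include the current class in the conditioning $\mathbb E_n$, but not the draw of the group. Lemmas 1 and 2 do not depend on how lists are chosen, so they apply to the statistics of each class.

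Take $\delta$ small enough for Theorem 2 in every class, and smaller than all the margins in (9). Let $\eta$ be the largest of the $K$ constants in (1). For each class $k$, give the price $2N\eta$ to the bad pairs of all $N$ items. Good pairs keep their prices from Section 4.4.2 inside $\mathcal N_{h(k)}$, and have price zero outside it.

We check (8), with the prices and indexes of class $k$, in a round of that class.

- If $h(k)$ is the only admissible group, the proof in Section 4.4.2 applies, since no price has decreased.
- If no group is admissible, the most relevant item has empirical mean below $d$. It is therefore bad, and it is displayed first with probability $1/N$.
- If some other group is admissible, its first leader has empirical mean at least $d$. It is therefore bad, and it is displayed first with probability at least $1/(2K)\ge1/(2N)$.

In the last two situations, the right side of (8) is at least 1.

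Summing as before, $R(T)$ is at most the sum over the classes of the leading terms of (4), plus a constant independent of $T$. We divide by $\log T$, let $T\to\infty$ and then $\delta\to0$, and apply Proposition 1. □

## 6. CONCLUSION

We derived the regret guarantees of PIE and PIE-C from one inequality comparing the regret of a round with the price of its observations. Accurately estimated suboptimal items pay for the logarithmic term. Poorly estimated items and rare low indexes account for the constant. Because regret is charged to observations, the number of observations never has to concentrate. It would be interesting to see whether similar prices shorten the analysis of parsimonious exploration in click models where the system cannot tell which items were read.
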